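# A Lower Bound for the Least-Index Rule in Convex Quadratic Programming under Every Numbering of the Constraints

Claude

*Autonomous unpublished manuscript*

We construct strictly convex quadratic programs in $N$ nonnegative variables, each with a prescribed starting point, on which the primal active-set method with the least-index rule needs $2^{\Omega(\sqrt N)}$ iterations however the constraints are numbered. The same method can solve these problems with $O(N)$ constraint deletions if it is not tied to a fixed numbering. We also show that no such bound is possible when the starting point is the origin, or for all pivoting rules at once.

## 1. Introduction

This paper concerns the number of iterations that an active-set method needs for the problem

$$\text{minimize } Q(x)=\tfrac12x^THx+c^Tx\quad(x\in\mathbb R^N), \tag{1.1a}$$

$$\text{subject to } x\ge0, \tag{1.1b}$$

where $H$ is symmetric and positive definite. The method is that of Fletcher (1971), as presented by Gould (1991). For convex problems, most classical methods produce the same iterates as this one when given the same pivoting rules (Best, 1984).

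Gould proved that the method is finite under the least-index rule of Bland (1977), confirming a conjecture of Chang & Cottle (1980). The rule depends on how the constraints are numbered, and the user is free to choose the numbering. One might therefore hope to improve 'finite' to 'polynomial for a suitable numbering'. We show that this is impossible, even if the numbering is chosen with full knowledge of the data, the starting point and the solution.

Exponential examples for a particular numbering have long been known. They were given by Avis & Chvátal (1978) for linear programs, and by Murty (1978) and Fathi (1979) for complementarity problems. The closest result to ours is that of Friedmann, Hansen, & Zwick (2014), who obtain a lower bound of $2^{\tilde\Omega(\sqrt N)}$ for linear programs under a *random* numbering. Their examples are shortest path problems, which become easy when the optimal arcs are numbered first. Exponential examples for particular rules in Wolfe's method are due to De Loera, Haddock, & Rademacher (2020) and Disser & Mosis (2026); the latter paper also covers nonnegative least squares.

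Some other examples defeat a whole class of rules. Black (2025) treats all shadow vertex rules in linear programming. Bach, Disser, Huiberts, & Mosis (2025) treat all pivoting rules, but their minimization problem is nonconvex. We know of no earlier convex example that requires $2^{N^{\Omega(1)}}$ iterations under every numbering.

In Section 2 we describe the algorithm and state the result. Section 3 gives two problems with a common Hessian such that every numbering is bad for at least one of them. In Section 4 we combine them into a single convex problem in which both must be solved on the same variables. This step uses the counterexamples of Santos (2012) to the Hirsch conjecture. The limits of the result are discussed in Section 5, and an appendix bounds the size of the data.

We write $e$ for a vector of ones and $\|x\|_G^2$ for $x^TGx$.

## 2. The algorithm

As an intermediate step we shall allow equality constraints $Ax=b$ in (1.1). The algorithm maintains a set $S$ of *free* variables, and the others are *fixed* at zero. Let $x(S)$ minimize $Q$ subject to $Ax=b$ and $x_j=0$ $(j\notin S)$. At this point there is a vector $\pi$ for which

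$$g=Hx+c-A^T\pi \tag{2.1}$$

vanishes on $S$. If the matrix $A_S$ of free columns has full row rank, then $g$ is unique and we denote it by $g(S)$. (The Lagrange multipliers of the bounds are $-g_j$ in Gould's convention.)

DEFINITION 2.1 If $x(S)\ge0$, a *candidate* at $S$ is an index $j\notin S$ with $g_j(S)<0$. The set $S$ is *regular* if $A_S$ has full row rank, $x_k(S)>0$ for all $k\in S$, and $g_j(S)\neq0$ for all $j\notin S$.

The algorithm starts from a set $S$ with $x(S)\ge0$ and stops if there is no candidate. Otherwise it *releases* a candidate, that is, adds it to $S$, and moves towards the new point $x(S)$. Whenever a bound blocks the move, that variable is fixed and the move is redirected. It is convenient to allow slightly more freedom than this.

DEFINITION 2.2 A *pass* from $S$ releasing the candidate $j$ begins with $x^0=x(S)$ and $S_1=S\cup\{j\}$. At step $i$ it moves to a point $x^i\ge0$ on the segment from $x^{i-1}$ to $x(S_i)$. Then either it ends, which is allowed only if $x^i=x(S_i)$, or it sets $S_{i+1}=S_i\setminus\{k\}$ for some $k\in S_i\setminus\{j\}$ with $x^i_k=0$.

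Lemma 2.2 below shows that the released variable never blocks. Fletcher's algorithm is therefore a sequence of passes, however ties between blocking bounds are broken, and each pass takes at least one iteration. The *least-index rule* releases the candidate with the smallest number. Our main result is as follows.

THEOREM 2.1 *There are positive constants $c_1,c_2,c_3$ with the following property. For every sufficiently large $N$ there is a problem (1.1), with rational data of length polynomial in $N$, and a regular starting set, such that*

(i) *for every numbering of the $N$ constraints, the least-index rule takes at least $2^{c_1\sqrt N}$ passes;*

(ii) *for some numbering it takes at most $2^{c_2\sqrt N}$ passes;*

(iii) *some sequence of choices of candidates solves the problem in at most $c_3N$ passes.*

We need two facts about passes. The first is essentially the observation behind problem (2.9) of Gould (1991).

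LEMMA 2.2 *At each point of the $i$th step of a pass releasing $j$, there is a $\pi$ for which (2.1) satisfies $g_j\le0$ and $g_k=0$ for all $k\in S_i\setminus\{j\}$. Moreover, $x_j$ does not decrease and $Q$ does not increase.*

*Proof.* The first assertion holds at $x^0$ and at $x(S_i)$. It is preserved by convex combinations and by shrinking $S_i$, so it holds throughout. For $p=x(S_i)-x^{i-1}$ it gives $g_jp_j=g^Tp=-p^THp$ at $x^{i-1}$. Thus $p=0$ or $p_j>0$. The assertion about $Q$ follows from convexity. □

LEMMA 2.3 *Suppose that $S$ is regular and that every pass from $S$ ends at a regular set. Consider perturbed problems, without equality constraints, for which $x(S')$ and $g(S')$ converge to their unperturbed values whenever $A_{S'}$ has full row rank. Then, for all sufficiently small perturbations, $S$ is regular and has the same candidates, and every pass from $S$ has the same sequence of free sets as some unperturbed pass.*

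*Proof.* The first two conclusions are immediate. There are finitely many sequences of free sets, so it suffices to consider a sequence $S_1,\dots,S_k$ that occurs for arbitrarily small perturbations. Take a subsequence of these along which the step fractions converge.

Suppose that the first $i-1$ steps converge to the beginning of an unperturbed pass. That pass can be completed, and it ends at a regular subset of $S_i$. Hence $A_{S_i}$ has full row rank and $x(S_i)$ converges. The points $x^i$ then converge to a nonnegative point of the limiting segment. If $i<k$ the deleted component of the limit is zero, and if $i=k$ the limit is $x(S_k)$. The result follows by induction. □

When there are no equality constraints the rank argument is not needed. The lemma then holds with any matrix whose principal submatrices are nonsingular in place of $H$, with $x(S)$ defined by the equations $g_k=0$ $(k\in S)$ and $x_j=0$ $(j\notin S)$.

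## 3. Two problems with a common Hessian

Let $0<\varepsilon\le1/6$ and $\tau_j=(-1)^{j-1}$. The *forward problem* is (1.1) in $n$ variables, with Hessian $G_0$ and linear term given by

$$(G_0)_{jj}=1,\qquad (G_0)_{jk}=2(-\varepsilon)^{|j-k|}\quad(j\ne k),\qquad c_j=\varepsilon^j(1-2n\tau_j). \tag{3.1}$$

The matrix $G_0$ is strictly diagonally dominant and hence positive definite. It is unchanged when the order of the variables is reversed. The *backward problem* has the same Hessian and the reversed vector $c$, so it is the mirror image of the forward problem.

We call $j$ the *position* of a variable, to distinguish it from the number $\nu(j)$ used by the pivoting rule. A set $\{j_1<\dots<j_k\}$ is *alternating* if $j_i\equiv i\pmod 2$ for every $i$. The empty set and the full set $\{1,\dots,n\}$ are both alternating.

LEMMA 3.1 *For all sufficiently small $\varepsilon$, every alternating set $S$ is regular for the forward problem, and*

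(i) *a position $j\notin S$ is a candidate if and only if $S'=\{k\in S:k<j\}\cup\{j\}$ is alternating;*

(ii) *every pass releasing such a $j$ ends at $S'$;*

(iii) *$e^Tg(S)<0$ unless $S$ is the full set.*

*Proof.* Put $x_j=\varepsilon^j\xi_j$ and $g_j=\varepsilon^j\gamma_j$. These positive scalings do not affect passes. As $\varepsilon\to0$, the relation between $\xi$ and $\gamma$ tends to

$$\gamma_j=\xi_j+1-\tau_j\omega_j,\qquad \omega_j=2n-2\sum_{k<j}\tau_k\xi_k. \tag{3.2}$$

Apart from signs, the matrix here is the triangular matrix of Murty (1978). By Lemma 2.3, it suffices to prove regularity, (i) and (ii) for (3.2).

If $\gamma_j=0$ and $\omega_j=\tau_j\alpha$, then

$$\xi_j=\alpha-1,\qquad \omega_{j+1}=-\tau_j(\alpha-2). \tag{3.3}$$

Hence the $i$th member of $S$ has the value $2n-2i+1>0$. A position $j\notin S$ that is preceded by $k$ members of $S$ has

$$\gamma_j=1-\tau_j(-1)^k\alpha,\qquad\text{where }\alpha=2n-2k\ge2.$$

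This is nonzero, and it is negative exactly when $j\equiv k+1\pmod2$. Regularity and (i) follow.

Now release such a $j$. The equations $\gamma_l=0$ for the other free variables hold throughout the pass, by linearity. The members of $S$ before $j$ keep their values, and $\xi_j$ moves towards $\alpha-1$. By (3.3), the members after $j$ have, in order, the values

$$\alpha-2\xi_j-1,\quad \alpha-2\xi_j-3,\quad\dots.$$

At a nonnegative point only the last of these can vanish, and fixing it leaves the other formulae unchanged. The first is negative when $\xi_j=\alpha-1$. So the pass cannot end until all of them are fixed, which proves (ii).

Finally, let $j$ be the first position not in $S$. It has $\gamma_j\le-1$ in (3.2), and $g_k=0$ for $k<j$. Thus $e^Tg(S)\le\varepsilon^j(-1+O(\varepsilon))<0$. □

Fix such an $\varepsilon$. The full set is regular, so the unconstrained minimizer $t^F$ of the forward problem is strictly positive. So is its reversal $t^B$. Up to constants, the two objectives are $\frac12\|x-t^F\|_{G_0}^2$ and $\frac12\|x-t^B\|_{G_0}^2$.

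Starting from the empty set, the forward problem is solved in $n$ passes by releasing the positions from left to right. The backward problem is solved by releasing them from right to left. We now show that no single numbering serves both. Let $f^F(\nu)$ and $f^B(\nu)$ be the numbers of passes taken from the empty set by the least-index rule with numbering $\nu$.

THEOREM 3.2 *For every $\nu$,*

$$\max\{f^F(\nu),f^B(\nu)\}\ \ge\ 2^{\lfloor\sqrt{n/18}\rfloor}-1. \tag{3.4}$$

*The average of each of $f^F$ and $f^B$ over all numberings is at most $\exp(2\sqrt n)$.*

*Proof.* Consider the process of Lemma 3.1 restricted to the positions

$$W(p,\beta)=\{j>p:\ \nu(j)\le\beta\}.$$

It starts from the empty set, and we allow either parity to be prescribed for the first member of $S$. It terminates because $\sum_{j\in S}2^{-j}$ increases. Let $f(p,\beta)$ be the number of passes, minimized over the two parities. We make three observations.

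(a) If $\beta'\le\beta$, the run on $W(p,\beta)$ begins with the whole run on $W(p,\beta')$.

(b) Let $q\ge p$. After the last release of a position at most $q$, or at the start if there is none, all positions beyond $q$ are fixed. What follows is a complete run on $W(q,\beta)$ for one of the two parities.

(c) List the positions of $W(p,\beta)$ from left to right, preceded by a dummy entry whose parity is opposite to the prescribed one. The final set consists of the positions whose parity differs from that of their predecessor in this list. Indeed, when there is no candidate, the parity required just after any entry is opposite to the parity of that entry.

By (a) and (b), $f$ is nondecreasing in $\beta$ and nonincreasing in $p$. Suppose that, for each parity, the final sets for $\beta'$ and $\beta>\beta'$ differ within $(p,q]$. Then some position in $(p,q]$ is released after the run on $W(p,\beta')$ has ended, and (a) and (b) give

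$$f(p,\beta)\ge2f(q,\beta')+1. \tag{3.5}$$

We next find many places at which (3.5) applies. Start with the list $(0,n+1)$ and insert the positions $1,\dots,n$ in order of increasing $\nu$, keeping the list sorted by position. Call $j$ *splitting* if, when it is inserted, both of its neighbours have the parity opposite to its own. A splitting insertion adds two parity changes to the list, and any other insertion adds none. There is at most one change initially and there are $n+1$ at the end. Hence at least $n/2$ positions are splitting.

By the theorem of Erdős & Szekeres (1935), there are splitting positions $j_1<\dots<j_s$, with $s\ge\sqrt{n/2}$, on which $\nu$ is monotone. The definition of splitting is invariant under reversal. By exchanging the two problems if necessary, we may suppose that $\nu(j_1)>\dots>\nu(j_s)$.

For $i\le s-2$, consider the part of the list that lies in $[j_i,j_{i+2}]$, as the threshold rises from $\nu(j_{i+2})$ to $\nu(j_i)$. No insertion reduces the number of parity changes in this part. The insertions of $j_{i+1}$ and $j_i$ each increase it, since they are splitting and their right neighbours lie in the interval. Thus the number rises by at least two.

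A dummy entry in front contributes either zero or one further change, so the count including the dummy rises by at least one. By (c), the final sets differ within the interval. Therefore

$$f(j_i-1,\nu(j_i))\ \ge\ 2f(j_{i+2},\nu(j_{i+2}))+1.$$

If $i+3\le s$, then $f(j_{i+2},\nu(j_{i+2}))\ge f(j_{i+3}-1,\nu(j_{i+3}))$. Taking $i=1,4,7,\dots$ gives at least $2^{\lfloor s/3\rfloor}-1$ passes, which proves (3.4).

For the upper bound, let $j$ be the position in $W(p,\beta)$ with the largest number. The run first deals with the other positions. If $j$ is then a candidate, it is released, and what remains is a run on the positions to its right. By induction, the number of passes is at most the number of nonempty subsequences along which $\nu$ decreases. The average of that number is

$$\sum_{k\ge1}\binom nk\frac1{k!}\le\sum_{k\ge1}\frac{n^k}{(k!)^2}\le\exp(2\sqrt n).\qquad\square$$

## 4. Combining the two problems

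We must now make the algorithm solve both problems on the same variables. An extra variable that switches from one linear term to the other would not be enough, since it could be numbered first. Instead, we attach copies of the problems to the facets of a polytope, in such a way that a facet cannot be left until its copies have been solved. We then need a polytope on which some facet must be left twice.

THEOREM 4.1 (Santos, 2012) *There are a dimension $d$, a constant $\eta>0$ and infinitely many $d$-dimensional polytopes whose graph diameter exceeds $1+\eta$ times their number of facets.*

For a given dimension and number of facets, the largest diameter is attained by a simple polytope (Klee & Walkup, 1967). A small perturbation makes a simple polytope rational without changing its graph. We may therefore fix, independently of $n$, a simple rational polytope $P$ with $m$ facets and two vertices $u$ and $v$ at distance greater than $m$. In terms of its slack variables,

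$$P=\{y\in\mathbb R^m: Ay=b,\ y\ge0\},$$

where $A$ has full row rank and the support $B(w)$ of each vertex $w$ is a basis.

Choose a rational *height* $h(y)=a^Ty$ that is largest at $v$ and whose values at the vertices are distinct multiples of 4. Let $V$ be the number of vertices, and give the vertices distinct binary codes of length $r$.

Let $G$ be block diagonal, with $r$ copies of $G_0$. For each vertex $w$ define $t(w)\in\mathbb R^{rn}$ by taking its $k$th block to be $t^F$ or $t^B$, according to the $k$th bit of the code of $w$. Thus $t(w)>0$.

Let $T:\mathbb R\to\mathbb R^{rn}$ be the continuous piecewise linear function with knots

$$T(h(w)-1)=T(h(w)+1)=t(w),\qquad T(h(w)+2)=-G^{-1}e \tag{4.1}$$

for all vertices $w$, and constant outside the range of the knots. Denote the knots by $\theta_1,\dots,\theta_{3V}$. There is an affine map $\psi(z)=d_0+\sum_kz_kd_k$ such that

$$T(s)=\psi(z)\quad\text{when } z_k=\max(\theta_k-s,0)\text{ for all }k.$$

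Our problem has variables $y\in\mathbb R^m$, $z\in\mathbb R^{3V}$, and one *group* $x_i\in\mathbb R^{rn}$ of $r$ *blocks* for each facet $i$. It is

$$\text{minimize } \tfrac12y^Ty-Lh(y)+\frac\kappa2\sum_k\bigl(z_k+h(y)-\theta_k\bigr)^2+\frac12\sum_{i=1}^m\bigl\|x_i-\Lambda y_ie-\psi(z)\bigr\|_G^2, \tag{4.2a}$$

$$\text{subject to } Ay=b\ \text{ and }\ y,z,x_1,\dots,x_m\ge0. \tag{4.2b}$$

The objective is strictly convex, as a triangular change of variables shows. We shall take $\kappa$ sufficiently large, then $L$, and then $\Lambda$. Constants in $O(\cdot)$ may depend on $P$, $n$ and $\varepsilon$, but not on these three parameters.

The gradient with respect to the group $x_i$ is

$$g_i=G(x_i-\Lambda y_ie-\psi(z)).$$

The derivative of the objective when $y$ alone moves in the direction $p$ is

$$y^Tp-La^Tp+\kappa\,a^Tp\sum_k(z_k+h(y)-\theta_k)-\Lambda\sum_ip_i\,e^Tg_i. \tag{4.3}$$

We call a group *full* if all of its variables are free, and *empty* if none is.

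DEFINITION 4.1 A free set is *standard at the vertex $w$* if

(a) $y_i$ is free exactly when $i\in B(w)$;

(b) $z_k$ is free exactly when $\theta_k>h(w)$;

(c) the groups with $i\in B(w)$ are full;

(d) in the other groups, the free set of each block is alternating. Positions are read from the left or from the right, according as that block of $t(w)$ is $t^F$ or $t^B$.

LEMMA 4.2 *Every standard set is regular. Its candidates, and the passes that release them, are of the following two kinds.*

(i) *Within each block of a group $i\notin B(w)$, the candidates and the results of passes are those given by Lemma 3.1 for the corresponding forward or backward problem. Such a pass changes no other part of the free set.*

(ii) *The variable $y_i$, $i\notin B(w)$, is a candidate exactly when group $i$ is full and the edge that leaves facet $i$ at $w$ leads to a higher vertex $w'$. The pass then ends at a standard set at $w'$. In this set the groups of the facets containing the edge are empty, and all other groups are full.*

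*Proof.* We begin with an estimate. Suppose that $y\in P$, that $y_i=0$ for every group which is not full, and that the objective is stationary in the free components of $z$ and $x$. These components then minimize, without sign restrictions,

$$R=\frac\kappa2\sum_{k\text{ free}}(z_k+h(y)-\theta_k)^2+\frac12\sum_i\|x_i-\Lambda y_ie-\psi(z)\|_G^2 .$$

Compare this minimizer with the following choice: $z_k=\theta_k-h(y)$ for the free $k$, $x_i=\Lambda y_ie+\psi(z)$ for the full groups, and $x_i=0$ for the others. We find that $R=O(1)$, and hence

$$z_k=\theta_k-h(y)+O(\kappa^{-1/2})\quad(k\text{ free}),\qquad g_i=O(1). \tag{4.4}$$

*The variables $z$ and $x$ at a vertex.* At a standard set we have $y=w$, and (4.4) holds. Since $|\theta_k-h(w)|\ge1$, each free $z_k$ is positive. Each fixed $z_k$ has derivative at least $\kappa-O(1)>0$, so it is not a candidate. Also $\psi(z)=t(w)+O(\kappa^{-1/2})>0$, and therefore $x_i=\Lambda w_ie+\psi(z)>0$ for $i\in B(w)$.

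During a pass that releases a component of $x$, the vector $y$ cannot move and $R$ cannot increase. Thus (4.4) persists. By Lemma 2.2, the free $z_k$ and the groups with $i\in B(w)$ remain stationary and positive, so we may eliminate them by unconstrained minimization.

This leaves a problem of the form (1.1) in the groups $i\notin B(w)$. Its Hessian and linear term do not involve $L$ or $\Lambda$. As $\kappa\to\infty$ they tend to those of

$$\frac12\sum_{i\notin B(w)}\|x_i-t(w)\|_G^2,$$

which is a direct sum of forward and backward problems. Lemmas 2.3 and 3.1 now give (i), together with the conditions on $x$ required for regularity. By Lemma 3.1(iii), there is also a constant $\mu>0$ such that

$$e^Tg_i\le-\mu\quad\text{if group } i\text{ is not full}. \tag{4.5}$$

For a full group, $g_i=0$ exactly.

*The variables $y$ at a vertex.* For $i\notin B(w)$, let $p$ be the direction of the edge leaving facet $i$, scaled so that $p_i=1$. The component of (2.1) belonging to $y_i$ is then (4.3). Since $p$ is supported on $B(w)\cup\{i\}$, this equals

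$$-La^Tp-\Lambda e^Tg_i+O(\kappa),$$

and $a^Tp\ne0$. If group $i$ is full, the expression has the sign of $-a^Tp$ for large $L$. Otherwise it is positive for large $\Lambda$, by (4.5). This completes the proof of regularity and identifies the candidates in (ii).

*The pass along an edge.* Release such a $y_i$. Consider the pass up to the first time that it fixes a component of $y$, or a component of a group $l\in B(w)\cup\{i\}$. By Lemma 2.2, $y$ moves monotonically along the edge towards $w'$, and (4.4) holds at every point.

A free $z_k$ is nonnegative and satisfies (4.4). It can be fixed only when $h(y)=\theta_k+O(\kappa^{-1/2})$, and $h(y)$ does not decrease afterwards. Consequently $z_k=\max(\theta_k-h(y),0)+O(\kappa^{-1/2})$ for every $k$, and

$$\psi(z)=T(h(y))+O(\kappa^{-1/2}). \tag{4.6}$$

For $l\in B(w)\cup\{i\}$ we have $x_l=\Lambda y_le+\psi(z)$. If $h(y)$ is within 1 of $h(w)$ or $h(w')$, this vector is positive by (4.1) and (4.6). On the rest of the edge, $y_l$ is bounded away from zero, so the vector is positive for large $\Lambda$. No variable of these groups can therefore be fixed.

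The derivative (4.3) along the edge is thus $-La^Tp+O(\kappa)<0$, and the pass cannot end before a component of $y$ is fixed. As $P$ is simple, this happens only at $w'$, and for exactly one component.

On the way, the height takes the value $h(w)+2$. At that point, for any facet $l$ containing the edge, (4.1) and (4.6) give

$$g_l=Gx_l+e+O(\kappa^{-1/2}).$$

Lemma 2.2 gives $x_l^Tg_l=0$, and $x_l\ge0$. It follows that $x_l=0$, and then that $g_l>0$. Since free components have zero gradient, group $l$ is empty. It remains empty for the rest of the pass.

At $w'$, (4.4) shows that $z_k$ is free exactly when $\theta_k>h(w')$. Once the vanishing component of $y$ is fixed, the free set is therefore the standard set described in (ii). The current point is its minimizer, because $y$ is determined and the other free variables are stationary. This set is regular, so the pass ends there. □

*Proof of Theorem 2.1.* We first remove the equality constraints. Drop $Ay=b$ from (4.2) and add $\|Ay-b\|^2/(2\delta)$ to the objective. This gives a problem of the form (1.1). With $\pi=(b-Ay)/\delta$, the equations for the minimizer and gradient belonging to a free set are the same as before, except that $Ay=b$ becomes $Ay+\delta\pi=b$.

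These equations are nonsingular at $\delta=0$ whenever the free columns of $A$ have full row rank. We may therefore apply Lemma 2.3 to each of the finitely many standard sets. It shows that Lemma 4.2 remains true for the new problem, for all sufficiently small $\delta>0$.

Start from the standard set at $u$ in which every group $i\notin B(u)$ is empty, and take any numbering. All passes end at standard sets. The algorithm can stop only when every group is full and no edge leads upwards, that is, at $v$. The vertices visited thus form a rising path from $u$ to $v$, which has more than $m$ edges. Each edge leaves one facet, so some facet $i$ is left at two different vertices.

Consider either of these vertices, say $w$. If $w\ne u$, the edge by which we arrived lies in facet $i$, since otherwise leaving facet $i$ would retrace that edge downwards. Hence group $i$ is empty on arrival at $w$, by Lemma 4.2(ii). The same is true if $w=u$, by our choice of starting set. The group must be full before $y_i$ can be released.

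In between, whenever the rule chooses a variable from a given block, it chooses the candidate of that block with the smallest number. Each block of group $i$ therefore undergoes a complete least-index run, forward or backward according to the code of $w$.

The codes of the two vertices differ in some bit. The corresponding block is run once forward and once backward, with the same numbering. The number of passes is thus at least the right-hand side of (3.4). Since

$$N=mrn+m+3V$$

and $m$, $r$ and $V$ are constants, this proves (i). Intermediate values of $N$ are obtained by adding variables with objective terms $\frac12x^2+x$, which start fixed and are never candidates.

At each vertex visited, each block undergoes at most one run. By Theorem 3.2, the average number of passes over all numberings is at most $V(1+2mr\exp(2\sqrt n))$. This proves (ii).

For (iii), follow any rising path to $v$. At each vertex, fill the empty blocks from the appropriate end. This takes at most $V(1+mrn)$ passes. The size of the data is bounded in the appendix. □

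## 5. Other starting points and other rules

The starting point in Theorem 2.1 has some positive components, as happens after a warm start. For problem (1.1) this is unavoidable. We claim no novelty for the following simple argument.

THEOREM 5.1 *Suppose that the solution of (1.1) has $k$ positive components. Then there is a numbering for which the least-index rule, started from the empty free set, takes exactly $k$ passes.*

*Proof.* Let $q(K)$ be the minimum of $Q$ over nonnegative vectors supported in $K$. Suppose that $S\neq\emptyset$ and that $x(S)$ is positive on $S$. Choose $j\in S$ to minimize $q(S\setminus\{j\})$, and let $x'$ attain this value. Then $g_j(x')<0$, since otherwise $x'$ would attain $q(S)$ and so equal $x(S)$.

Suppose that $x'_l=0$ for some $l\in S\setminus\{j\}$. By the choice of $j$, $x'$ then also attains $q(S\setminus\{l\})$, which implies $g_j(x')\ge0$. This is a contradiction. Hence $x'$ is positive on $S\setminus\{j\}$ and equals $x(S\setminus\{j\})$.

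Apply this repeatedly, beginning with the support of the solution. Number the variables in the reverse order of their removal, and put the remaining variables last. The rule then retraces the chain, and no bound ever blocks a step. □

Such numberings need not be typical. Reversal pairs the numberings of the forward problem with those of the backward problem. So, by Theorem 3.2, at least half of all numberings take $2^{\Omega(\sqrt n)}$ passes from the origin on problem (3.1), whose Hessian may be taken arbitrarily close to the identity.

Nor can the bound of Theorem 2.1(i) be extended to all pivoting rules. This follows by transferring the diameter argument of Kalai & Kleitman (1992), in the monotone form of Kalai (1992), to the present setting.

THEOREM 5.2 *For any problem (1.1) and any starting set $S$ with $x(S)\ge0$, some sequence of choices of candidates reaches the solution in at most $(2N)^{1+\log_2N}$ passes. Here ties between blocking bounds are broken by a fixed numbering.*

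*Proof.* For $K\supseteq S$, consider the task of attaining $q(K)$ by releasing only members of $K$. Call $k\in K$ *live* if $q(K\setminus\{k\})\le Q(x(S))$. Any member of $K$ that is fixed now or later is live. Let $D(\ell)$ be the largest number of passes needed, with the best choices, when at most $\ell$ indices are live. Clearly $D(0)=0$.

Let $Z$ consist of the members of $K$ that are fixed in some state reachable within $D(\lfloor\ell/2\rfloor)$ passes. Suppose that $|Z|\le\ell/2$. Discard the bounds outside $Z$ and eliminate those variables. This does not alter any of these passes, and it leaves a problem in $|Z|$ variables. So the task can be completed within $D(\lfloor\ell/2\rfloor)$ passes.

Otherwise, choose $k\in Z$ to minimize $q(K\setminus\{k\})$. Move to a state in which $k$ is fixed, and then attain $q(K\setminus\{k\})$ in at most $D(\ell-1)$ further passes. If the task is not yet complete, release $k$. The objective strictly decreases, after which no member of $Z$ is live. Thus

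$$D(\ell)\le D(\ell-1)+2D(\lfloor\ell/2\rfloor)+1.$$

It follows that $D(\ell)+1\le2\ell\,(D(\lfloor\ell/2\rfloor)+1)$, which gives the result. □

## 6. Conclusions

We have shown that the finiteness of the least-index rule cannot be strengthened to a polynomial bound, or even to $2^{o(\sqrt N)}$, by renumbering the constraints. This holds for strictly convex problems with simple bounds and a prescribed starting point. Every point at which a candidate is chosen in our examples is nondegenerate, and a short route to the solution exists. The cost comes from having to use the same priorities throughout.

The constant $c_1$ is very small, because it depends on the polytope in Theorem 4.1, and we make no claim about problems of practical size. The construction also relies on passes that fix many variables at once, which do not occur in the simplex method. We leave open whether there is a linear programming analogue, and whether every problem (1.1) has, for each starting point, a numbering that needs only $2^{O(\sqrt N)}$ passes.

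## Appendix

It remains to show that the data in Theorem 2.1 may be taken to have polynomial length. The construction uses five parameters,

$$(\rho_1,\dots,\rho_5)=(1/\varepsilon,\ \kappa,\ L,\ \Lambda,\ 1/\delta),$$

and it is valid whenever each is sufficiently large in terms of its predecessors. By Cramer's rule applied to $G_0$, the data are rational functions of these parameters. Multiply the objective by a positive common denominator. The entries of $H$ and $c$ then become integer polynomials in $\rho$ whose degrees and coefficient lengths are polynomial in $n$.

The signs of the components of $x(S)$ and $g(S)$ are determined by minors of the matrix $(H\ c)$. By Lemma 2.2, along each step of a pass releasing $j$, every free variable is an affine function of $x_j$ whose coefficients are ratios of such minors. The ratio test is thus determined by the signs of minors, and of sums or differences of two products of two minors.

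The behaviour of Fletcher's algorithm, for all numberings and all choices of candidates, therefore depends only on the signs of finitely many integer polynomials in $\rho$. There are integers $D$ and $M$, with $D$ and $\log M$ polynomial in $n$, such that each of these polynomials has degree less than $D$ and the absolute values of its coefficients sum to less than $M$.

Take the parameters successively large enough that the construction is valid and each nonzero polynomial has the sign of its lexicographically leading coefficient, with $\rho_5$ most significant. The same signs are obtained from

$$\rho_k=M^{D^{k-1}},\qquad k=1,\dots,5. \tag{A.1}$$

Indeed, this substitution maps distinct monomials to distinct powers of $M$ in the same order, and the highest power outweighs the rest. The algorithm therefore behaves in the same way for the values (A.1), and these give data of polynomial length.
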